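# A short proof of the existence of Lipschitz continuous optimal feedback control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a theorem of Dontchev, Krastanov and Veliov. It concerns an optimal control problem on a fixed time interval, with a free terminal state, a closed convex control set, and data that are locally Lipschitz continuous together with their first and second derivatives in the state and the control. Suppose that a reference solution satisfies a coercivity condition and that its control is an isolated solution of the Hamiltonian variational inequality. The theorem then gives a Lipschitz continuous locally optimal feedback around this solution. We construct the feedback from a field of extremals. A single inequality for the cost shows both that these extremals are locally optimal and that their trajectories do not meet. Under the same assumptions we recover the Lipschitz continuity of the optimal control and of the state gradient of the local value function.

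**Key Words:** optimal feedback control, Lipschitz continuity, coercivity, field of extremals, value function

**MSC 2010:** 49N35, 49K40, 49N60, 93B52

## 1 Introduction

This paper deals with a nonlinear optimal control problem with a fixed final time, a free terminal state and a closed convex set of control values, under the smoothness assumptions listed in Section 2. Dontchev, Krastanov and Veliov [8, Theorem 5.2] proved that a Lipschitz continuous locally optimal feedback exists around any reference solution satisfying two conditions. The first is the coercivity of the second variation, as in [7, 9]. The second, introduced in [5], is the isolatedness of the reference control among the solutions of the Hamiltonian variational inequality. We reprove this theorem, with the same assumptions and conclusion, by elementary means.

The proof in [8] treats the problems with varying initial data as generalized equations in function spaces. Their strong metric regularity comes from the stability analysis of linear-quadratic problems in [9] and a Robinson-type perturbation theorem. Representatives of the perturbed optimal controls are then selected and shown to be isolated, and a uniform regularity theorem from [5] is applied to each of them. A second-order sufficiency theorem and dynamic programming complete the argument.

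We parametrize the extremals by their *terminal* state instead. Near the reference solution, the Hamiltonian has a local minimizer in the control which is Lipschitz continuous in the remaining variables. The optimality system thus becomes a Cauchy problem for an ordinary differential equation with a Lipschitz right-hand side. Its solutions exist and are Lipschitz continuous in time and in the terminal state.

What remains is to show that these extremals are locally optimal and cover a tube around the reference trajectory without meeting. Both facts follow from one estimate of the cost, inequality (9). Its proof needs only Taylor's formula and Gronwall's inequality, and the covering needs in addition the contraction principle in $\mathbb R^n$. None of the results of [5, 8, 9] is used.

The devices we employ have a long history. Fields of extremals go back to Weierstrass; see [2] for their use in control. Stefani and Zezza [11] work with Lipschitz Hamiltonian flows and take the bi-Lipschitz invertibility of the projected flow as a hypothesis. Invertibility is usually verified by linearizing the flow, through a Riccati equation in the smooth case [3] or through Clarke's inverse function theorem in the piecewise smooth case [1]. For a general convex control set the flow need not be piecewise smooth, and we never differentiate it with respect to the terminal state.

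Instead we add two copies of the cost inequality, an idea used by Carmona and Delarue [4] for globally convex stochastic problems. Here it is localized so that coercivity along one solution suffices. The covering argument is a version of the method of continuity, similar to the induction over short time intervals in [6]. The use of isolatedness to identify a local solution branch with the reference control comes from [5, 8].

Section 2 states the problem and the coercivity condition, and Section 3 draws two consequences of that condition. Section 4 constructs the local minimizer of the Hamiltonian. The main theorem is proved in Section 5, and Section 6 treats the value function.

## 2 The optimal control problem

The problem is

$$
\min\Big\{g(x(T))+\int_0^T h(t,x(t),u(t))\,dt\Big\} \tag{1}
$$

over $x\in W^{1,\infty}$ and $u\in L^\infty$ such that $x(0)=x_0$ and

$$
\dot x(t)=f(t,x(t),u(t)),\qquad u(t)\in U\quad\text{for a.e. }t. \tag{2}
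$$

Here $x(t)\in\mathbb R^n$, the set $U\subset\mathbb R^m$ is closed and convex, and $T>0$ and $x_0$ are given. As in [8], the functions $f$, $g$, $h$ are twice differentiable in $(x,u)$. They and their derivatives in $(x,u)$ of order at most two are locally Lipschitz continuous in $(t,x,u)$, hence Lipschitz continuous on bounded sets. The closed ball with center $v$ and radius $a$ is denoted by $\mathbb B_a(v)$.

For $\tau\in[0,T]$, a *process* on $[\tau,T]$ is a pair $(x,u)\in W^{1,\infty}\times L^\infty$ satisfying (2) on that interval, with any initial state. Its cost is

$$
J_\tau(x,u)=g(x(T))+\int_\tau^T h(t,x(t),u(t))\,dt .
$$

Let $H(t,x,u,\lambda)=h(t,x,u)+\lambda^\top f(t,x,u)$. An *extremal* is a triple $(x,u,\lambda)$ consisting of a process and a Lipschitz continuous function $\lambda$ such that, almost everywhere,

$$
\dot\lambda=-H_x(t,x,u,\lambda),\qquad \lambda(T)=g_x(x(T)),\qquad H_u(t,x,u,\lambda)+N_U(u)\ni0 . \tag{3}
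$$

The inclusion means that $u\in U$ and $\langle H_u(t,x,u,\lambda),v-u\rangle\ge0$ for all $v\in U$.

We fix a solution $(\bar x,\bar u)$ of (1)–(2) which is locally optimal with respect to the $L^\infty$ norm of the control. By the first-order necessary condition, it is part of an extremal $(\bar x,\bar u,\bar\lambda)$ on $[0,T]$. Write $\bar H(t,v)=H(t,\bar x(t),v,\bar\lambda(t))$. Let $A(t)$, $B(t)$, $Q(t)$, $S(t)$, $R(t)$ be the matrices $f_x$, $f_u$, $H_{xx}$, $H_{xu}$, $H_{uu}$ evaluated along the reference extremal, and put

$$
\Omega_\tau(y,w)=y(T)^\top g_{xx}(\bar x(T))\,y(T)+\int_\tau^T\big(y^\top Qy+2y^\top Sw+w^\top Rw\big)\,dt .
$$

The first of the two hypotheses is:

– **Coercivity:** for some $\rho>0$,

$$
\Omega_0(y,w)\ge\rho\|w\|_2^2 \tag{4}
$$

whenever $w\in L^2$, $w(t)\in U-U$ a.e., $\dot y=Ay+Bw$ and $y(0)=0$.

## 3 Preliminaries

Isolatedness is a pointwise condition, so it requires a choice of representative of $\bar u\in L^\infty$. We call a representative *regular* if, for every $t\in[0,T]$,

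$$
\bar H_u(t,\bar u(t))+N_U(\bar u(t))\ni0, \tag{5}
$$

$$
w^\top\bar H_{uu}(t,\bar u(t))\,w\ge\rho|w|^2\quad\text{for all }w\in U-U. \tag{6}
$$

These are the two properties stated in [8, Lemma 4.1]. The representatives constructed there satisfy

$$
\operatorname{meas}\{s\in[0,T]:\ |s-t|+|\bar u(s)-\bar u(t)|<\varepsilon\}>0\quad\text{for all }t\in[0,T],\ \varepsilon>0. \tag{7}
$$

**Lemma 3.1.** *Under the coercivity condition, a regular representative exists, and every representative satisfying (7) is regular.*

*Proof.* Let $t<T$ be a Lebesgue point of $R$ and let $w\in U-U$. Apply (4) to the function equal to $w$ on $[t,t+\varepsilon]$ and to zero elsewhere. Then $\|y\|_\infty=O(\varepsilon)$, so

$$
\int_t^{t+\varepsilon}w^\top R(s)w\,ds+O(\varepsilon^2)\ge\rho\varepsilon|w|^2 .
$$

Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives (6) at $t$. Hence (5), (6) and $|\bar u(t)|\le\|\bar u\|_\infty$ hold on a set $E$ of full measure.

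Both (5) and (6) are preserved under limits of the pairs $(t,\bar u(t))$. Under (7), every such pair is a limit of pairs $(t_k,\bar u(t_k))$ with $t_k\in E$, so the representative is regular. In general, for each $t\notin E$ choose $t_k\in E$ with $t_k\to t$, and redefine $\bar u(t)$ as a cluster point of $\bar u(t_k)$. This gives a regular representative. □

A process or an extremal on $[\tau,T]$ is called *$r$-close* if each of its components is within $r$ of the corresponding reference component in $L^\infty(\tau,T)$. In the next lemma, which is the core of the paper, the two initial states may differ.

**Lemma 3.2.** *Under the coercivity condition there are $r>0$ and $C_0>0$ with the following property. Let $\tau\in[0,T]$, let $(x,u,\lambda)$ be an $r$-close extremal on $[\tau,T]$, and let $(x',u')$ be an $r$-close process on $[\tau,T]$. Then $y=x'-x$ and $w=u'-u$ satisfy*

$$
\|y\|_\infty\le C_0\big(|y(\tau)|+\|w\|_2\big), \tag{8}
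$$

$$
J_\tau(x',u')-J_\tau(x,u)-\langle\lambda(\tau),y(\tau)\rangle\ \ge\ \frac\rho4\|w\|_2^2-C_0|y(\tau)|^2 . \tag{9}
$$

*Proof.* Let $r\le1$, and put $\eta=|y(\tau)|$ and $\nu=\eta+\|w\|_2$. Constants denoted by $C$ or $C_1$ do not depend on $r$, on $\tau$, or on the two processes.

On the segment joining $(x(t),u(t))$ and $(x'(t),u'(t))$, the derivatives $f_x$ and $f_u$ differ from $A(t)$ and $B(t)$ by at most $Cr$. Therefore

$$
\dot y=Ay+Bw+e,\qquad |e|\le Cr(|y|+|w|).
$$

Gronwall's inequality gives $\|y\|_\infty\le C\nu$, which is (8).

Let $y^0$ solve $\dot y^0=Ay^0+Bw$ with $y^0(\tau)=0$. Since $\|e\|_1\le Cr\nu$, the same inequality gives $\|y-y^0\|_\infty\le C(\eta+r\nu)$. Extended by zero to $[0,\tau)$, the pair $(y^0,w)$ is admissible in (4). Hence

$$
\Omega_\tau(y,w)\ \ge\ \Omega_\tau(y^0,w)-C\nu\|y-y^0\|_\infty\ \ge\ \rho\|w\|_2^2-C\nu(\eta+r\nu). \tag{10}
$$

Denote the left-hand side of (9) by $\Delta$. Substituting $h=H-\lambda^\top f$ in the costs and integrating $\lambda^\top\dot y$ by parts, we get from (3)

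$$
\begin{aligned}
\Delta={}&g(x'(T))-g(x(T))-\langle g_x(x(T)),y(T)\rangle\\
&+\int_\tau^T\big[H(t,x',u',\lambda)-H(t,x,u,\lambda)-\langle H_x(t,x,u,\lambda),y\rangle\big]\,dt .
\end{aligned}
$$

Subtract from the integrand the term $\langle H_u(t,x,u,\lambda),w\rangle$, which is nonnegative by (3). What is left are the remainders of the first-order Taylor expansions of $g$ and $H$. The second derivatives in these remainders differ from their reference values by at most $Cr$. Using also (10), we obtain

$$
\Delta\ \ge\ \tfrac12\Omega_\tau(y,w)-Cr\nu^2\ \ge\ \frac\rho2\|w\|_2^2-C_1\nu\eta-C_1r\nu^2 .
$$

Fix $r$ so that $C_1r\le\rho/16$. Since $C_1\nu\eta\le\frac\rho{16}\nu^2+C\eta^2$ and $\nu^2\le2\eta^2+2\|w\|_2^2$, inequality (9) follows. □

## 4 Lipschitz continuity of the optimal control

The second hypothesis of [8] is:

– **Isolatedness:** for a regular representative $\bar u$ and a relatively open set $\mathcal O\subset[0,T]\times\mathbb R^m$,

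$$
\{(t,v):\ \bar H_u(t,v)+N_U(v)\ni0\}\cap\mathcal O=\operatorname{gph}\bar u. \tag{11}
$$

We work with this representative from now on. The present section uses only (5), (6) and (11).

**Lemma 4.1.** *Under the isolatedness condition, $\bar u$ is continuous.*

*Proof.* Fix $t_0$ and put $v_0=\bar u(t_0)$. By (5), (6) and Taylor's formula, $v_0$ is a strict local minimizer of $\bar H(t_0,\cdot)$ on $U$. So for every sufficiently small $s>0$, the following holds at $t=t_0$:

$$
\{t\}\times\mathbb B_s(v_0)\subset\mathcal O,\qquad \bar H(t,v)>\bar H(t,v_0)\quad\text{for all }v\in U\text{ with }|v-v_0|=s .
$$

By compactness it also holds for all $t$ near $t_0$. For such $t$, a minimizer $v$ of $\bar H(t,\cdot)$ on $U\cap\mathbb B_s(v_0)$ lies in the open ball. It is then a local minimizer on $U$, so $\bar H_u(t,v)+N_U(v)\ni0$. By (11), $v=\bar u(t)$, and thus $|\bar u(t)-v_0|<s$. □

For $q=(t,x,\lambda)$ we write $H(q,v)=H(t,x,v,\lambda)$. Put $\bar q(t)=(t,\bar x(t),\bar\lambda(t))$ and

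$$
\mathcal T_\sigma=\{q=(t,x,\lambda):\ t\in[0,T],\ |q-\bar q(t)|\le\sigma\}.
$$

**Theorem 4.2.** *Under the isolatedness condition there are $\sigma>0$ and a Lipschitz continuous function $\mu:\mathcal T_\sigma\to U$ such that*

$$
H_u(q,\mu(q))+N_U(\mu(q))\ni0\quad\text{on }\mathcal T_\sigma,\qquad \mu(\bar q(t))=\bar u(t)\quad\text{on }[0,T]. \tag{12}
$$

*Moreover, $\bar u$ is Lipschitz continuous with constant $2L/\rho$, where $L$ is a common Lipschitz constant of the functions $\bar H_u(\cdot,v)$, $v\in\bar u([0,T])$.*

*Proof.* By (6) and the boundedness of $\bar u$, there is $a>0$ such that $w^\top H_{uu}(q,v)w\ge\frac\rho2|w|^2$ whenever $q=(t,x,\lambda)\in\mathcal T_a$, $v\in\mathbb B_{2a}(\bar u(t))$ and $w\in U-U$.

Let $q,q'\in\mathcal T_a$ and $v,v'\in U\cap\mathbb B_{2a}(\bar u(t))$, where $t$ is the time component of $q$. Suppose that

$$
\langle H_u(q,v),v'-v\rangle\ge0,\qquad\langle H_u(q',v'),v-v'\rangle\ge0 .
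$$

Then

$$
\frac\rho2|v'-v|^2\le\langle H_u(q,v')-H_u(q,v),v'-v\rangle\le\langle H_u(q,v')-H_u(q',v'),v'-v\rangle ,
$$

and so, with a constant $C$ independent of these points,

$$
|v'-v|\le\frac2\rho\,|H_u(q,v')-H_u(q',v')|\le C|q-q'| . \tag{13}
$$

For $q\in\mathcal T_a$, let $\mu(q)$ be the minimizer of the strictly convex function $H(q,\cdot)$ on $U\cap\mathbb B_a(\bar u(t))$. By its optimality condition and (5), estimate (13) applies to $v=\mu(q)$, $q'=\bar q(t)$ and $v'=\bar u(t)$. It gives

$$
|\mu(q)-\bar u(t)|\le C|q-\bar q(t)|.
$$

Choose $\sigma\in(0,a]$ with $C\sigma<a$. The ball constraint is then inactive for $q\in\mathcal T_\sigma$, and (12) follows.

By Lemma 4.1 there is $\theta>0$ such that $|\bar u(t)-\bar u(t')|\le a$ whenever $|t-t'|\le\theta$. If the time components of $q,q'\in\mathcal T_\sigma$ differ by at most $\theta$, then (13) applies to $v=\mu(q)$ and $v'=\mu(q')$. Since $\mu$ is bounded, it is therefore Lipschitz continuous on all of $\mathcal T_\sigma$.

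Finally, for $q=\bar q(t)$ and $q'=\bar q(t')$ with $|t-t'|\le\theta$, the first inequality in (13) yields $|\bar u(t)-\bar u(t')|\le(2L/\rho)|t-t'|$. Subdividing the interval extends this to all $t$ and $t'$. □

## 5 Lipschitz continuous optimal feedback control

We use the notion of feedback from [8, Definition 5.1].

**Definition 5.1.** A function $u^*:[0,T]\times\mathbb R^n\to U$ is a *locally optimal feedback control* around $(\bar x,\bar u)$ if, for some $\varepsilon_0>0$, $\bar a>0$ and $\Gamma\subset[0,T]\times\mathbb R^n$, the following hold.

(i) $\{t\}\times\mathbb B_{\varepsilon_0}(\bar x(t))\subset\Gamma$ for all $t\in[0,T]$.

(ii) For each $(\tau,\xi)\in\Gamma$, the closed-loop equation

$$
\dot x=f(t,x,u^*(t,x)),\qquad x(\tau)=\xi, \tag{14}
$$

has exactly one absolutely continuous solution $\hat x$ on $[\tau,T]$, and $\operatorname{gph}\hat x\subset\Gamma$.

(iii) The control $\hat u=u^*(\cdot,\hat x(\cdot))$ is measurable and bounded, and $\|\hat u-\bar u\|_\infty\le\bar a$. Moreover, $J_\tau(\hat x,\hat u)\le J_\tau(x,u)$ for every process $(x,u)$ on $[\tau,T]$ such that

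$$
x(\tau)=\xi,\qquad\|u-\bar u\|_\infty\le\bar a,\qquad\operatorname{gph}x\subset\Gamma. \tag{15}
$$

(iv) $u^*(t,\bar x(t))=\bar u(t)$ for all $t\in[0,T]$.

The main theorem is the following.

**Theorem 5.2** ([8, Theorem 5.2]). *Under the coercivity and isolatedness conditions, there is a locally optimal feedback control around $(\bar x,\bar u)$ which is Lipschitz continuous on the set $\Gamma$ of Definition 5.1.*

The set $\Gamma$ will be the union of the graphs of a family of extremal trajectories, and the feedback at a point will be the control of the only member passing through it. To construct the family, take $\mu$ from Theorem 4.2 and consider the Cauchy problem

$$
\begin{aligned}
\dot x&=f(t,x,\mu(t,x,\lambda)),& x(T)&=z,\\
\dot\lambda&=-H_x(t,x,\mu(t,x,\lambda),\lambda),\qquad& \lambda(T)&=g_x(z).
\end{aligned} \tag{16}
$$

Its right-hand side is bounded and Lipschitz continuous on $\mathcal T_\sigma$, and $(\bar x,\bar\lambda)$ is the solution for $z=\bar z:=\bar x(T)$. By Gronwall's inequality, a solution stays within $C|z-\bar z|$ of $(\bar x,\bar\lambda)$ as long as its graph remains in $\mathcal T_\sigma$. Hence, for small $\delta>0$ and every $z\in Z:=\mathbb B_\delta(\bar z)$, problem (16) has a unique solution $(x_z,\lambda_z)$ on the whole of $[0,T]$. This solution is Lipschitz continuous in $(t,z)$.

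Put $u_z(t)=\mu(t,x_z(t),\lambda_z(t))$. By (12), $(x_z,u_z,\lambda_z)$ is an extremal, and for $z=\bar z$ it is the reference one. There is $K>0$ such that each of the functions $\varphi_z=x_z,\ u_z,\ \lambda_z,\ \dot x_z$ satisfies

$$
|\varphi_z(t)-\varphi_{z'}(t')|\le K\big(|t-t'|+|z-z'|\big)\qquad\text{for }t,t'\in[0,T],\ z,z'\in Z. \tag{17}
$$

We decrease $\delta$ so that $K\delta\le r$, with $r$ from Lemma 3.2. All these extremals are then $r$-close.

**Lemma 5.3.** *Under the coercivity and isolatedness conditions there are $M>0$ and $\varepsilon_0>0$ such that, for every $\tau\in[0,T]$,*

$$
|z-z'|\le M|x_z(\tau)-x_{z'}(\tau)|\quad\text{for all }z,z'\in Z, \tag{18}
$$

$$
\mathbb B_{\varepsilon_0}(\bar x(\tau))\subset\{x_z(\tau):\ z\in Z\}. \tag{19}
$$

*Proof.* Put $y=x_{z'}-x_z$, $w=u_{z'}-u_z$ and $\eta=|y(\tau)|$. Write (9) on $[\tau,T]$ for these two extremals in both orders, and add. The costs cancel, and (17) gives

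$$
\frac\rho2\|w\|_2^2\ \le\ 2C_0\eta^2+\langle\lambda_{z'}(\tau)-\lambda_z(\tau),y(\tau)\rangle\ \le\ 2C_0\eta^2+K\eta\,|z-z'| .
$$

Since $y(T)=z'-z$, estimate (8) now yields

$$
|z-z'|^2\le2C_0^2\big(\eta^2+\|w\|_2^2\big)\le C\big(\eta^2+\eta\,|z-z'|\big),
$$

with $C$ independent of $\tau$, $z$ and $z'$. This implies (18) with $M=C+1$.

For (19), define $D_t(z)=x_z(t)-\bar x(t)$ for $z\in Z$, so that $D_t(\bar z)=0$. By (18), $D_s$ is injective and its inverse has Lipschitz constant $M$. By (17) for $\dot x_z$, the map $D_t-D_s$ has Lipschitz constant $K|t-s|$. Fix an integer $k\ge2KMT$. We claim that for $|t-s|\le T/k$,

$$
D_s(Z)\supset\mathbb B_\varepsilon(0)\quad\Longrightarrow\quad D_t(Z)\supset\mathbb B_{\varepsilon/2}(0).
$$

Indeed, $\Phi=(D_t-D_s)\circ D_s^{-1}$ is defined on $\mathbb B_\varepsilon(0)$, vanishes at $0$ and has Lipschitz constant $1/2$. For $|b|\le\varepsilon/2$, the map $p\mapsto b-\Phi(p)$ is therefore a contraction of $\mathbb B_\varepsilon(0)$ into itself. Its fixed point satisfies $D_t(D_s^{-1}(p))=p+\Phi(p)=b$, which proves the claim.

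Now $D_T(Z)=\mathbb B_\delta(0)$. Going from $T$ to $\tau$ in $k$ equal steps gives (19) with $\varepsilon_0=2^{-k}\delta$. □

*Proof of Theorem 5.2.* Take $\varepsilon_0$ from Lemma 5.3, let $\bar a=r$, and put

$$
\Gamma=\{(t,x_z(t)):\ t\in[0,T],\ z\in Z\}.
$$

By (18), each $(t,\xi)\in\Gamma$ determines a unique $z=\zeta(t,\xi)\in Z$ with $x_z(t)=\xi$. For $z=\zeta(t,\xi)$ and $z'=\zeta(t',\xi')$, estimates (18) and (17) give

$$
|z-z'|\le M|x_z(t)-x_{z'}(t)|\le M\big(|\xi-\xi'|+K|t-t'|\big).
$$

Thus $\zeta$ is Lipschitz continuous on $\Gamma$, and by (17) so is

$$
u^*(t,\xi):=u_{\zeta(t,\xi)}(t).
$$

A real-valued Lipschitz function on a subset of a Euclidean space has a Lipschitz extension to the whole space [10]. Extending each component of $u^*$ and then projecting onto $U$, we obtain a Lipschitz continuous extension $u^*:[0,T]\times\mathbb R^n\to U$.

Property (i) is (19), and (iv) holds because $x_{\bar z}=\bar x$ and $u_{\bar z}=\bar u$.

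Let $(\tau,\xi)\in\Gamma$ and $z=\zeta(\tau,\xi)$. Since $u^*(t,x_z(t))=u_z(t)$ for all $t$, the function $x_z$ solves (14), and its graph lies in $\Gamma$. The right-hand side of (14) is locally Lipschitz continuous, so there is no other solution. This proves (ii).

The control $\hat u=u_z$ is Lipschitz continuous and $\|\hat u-\bar u\|_\infty\le K\delta\le\bar a$. A process $(x,u)$ satisfying (15) is $r$-close, because $|x(t)-\bar x(t)|\le K\delta$ whenever $(t,x(t))\in\Gamma$. Since $x(\tau)=x_z(\tau)$, inequality (9) becomes

$$
J_\tau(x,u)\ \ge\ J_\tau(x_z,u_z)+\frac\rho4\|u-u_z\|_2^2 . \tag{20}
$$

This proves (iii) and the theorem. □

**Remark 5.4.** By (20), $\hat u$ is the only optimal control in the class (15). The requirement $\operatorname{gph}x\subset\Gamma$ can also be removed from (15). Indeed, by Gronwall's inequality there is $d\in(0,r]$, independent of $\tau$, such that every process with $|x(\tau)-\bar x(\tau)|\le d$ and $\|u-\bar u\|_\infty\le d$ is $r$-close. It suffices to take $\bar a=d$ and $K\delta\le d$ in the proof.

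## 6 Regularity of the value function

Keep $\Gamma$ and $\bar a$ from the proof of Theorem 5.2. Following [8, Definition 6.1], for $(\tau,\xi)\in\Gamma$ the *local value function* $V(\tau,\xi)$ is the infimum of $J_\tau(x,u)$ over the processes satisfying (15). Let $\Gamma_\tau=\{\xi:(\tau,\xi)\in\Gamma\}$. Inequality (9) also yields the last result of that paper.

**Theorem 6.1** ([8, Theorem 6.2]). *Under the coercivity and isolatedness conditions, $V$ is finite on $\Gamma$, and $V(\tau,\cdot)$ is differentiable in the interior of $\Gamma_\tau$. Its gradient is the restriction of the function $P(\tau,\xi):=\lambda_{\zeta(\tau,\xi)}(\tau)$, which is Lipschitz continuous on $\Gamma$.*

*Proof.* The function $P$ is Lipschitz continuous by (17) and the Lipschitz continuity of $\zeta$. By (20), $V(\tau,\xi)=J_\tau(x_z,u_z)$ with $z=\zeta(\tau,\xi)$. For $\xi,\xi'\in\Gamma_\tau$, apply (9) in both orders to the extremals through these two points:

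$$
\langle P(\tau,\xi),\xi'-\xi\rangle-C_0|\xi'-\xi|^2\ \le\ V(\tau,\xi')-V(\tau,\xi)\ \le\ \langle P(\tau,\xi'),\xi'-\xi\rangle+C_0|\xi'-\xi|^2 .
$$

Hence $V(\tau,\xi')-V(\tau,\xi)=\langle P(\tau,\xi),\xi'-\xi\rangle+O(|\xi'-\xi|^2)$. □
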